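# The Minimax Regret of Aggregating Well-Specified Kalman Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjakossa, Goude and Wintenberger aggregate $M$ Kalman recursions by means of the variances that the recursions announce. Their regret against the best convex combination is of order $\sqrt{T\log M}$, the classical optimal rate. We determine how far this rate can be improved when there are many recursions, each well specified given its own measurements, with unknown correlations. Convex weights cannot improve it. Multiplying the output of their algorithm by a factor slightly above one lowers it to $T^{1/3}(\log M)^{2/3}$, and no procedure does better in general. More precisely, if the system goes through $K$ regimes and the announced variances are accurate to within $\Delta$, the minimax regret is of order $\min\{K\log M+\Delta T,\ T^{1/3}(\log M)^{2/3}\}$.

## 1. Introduction

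This paper measures what an online aggregation procedure gains from knowing that its experts are well-specified Kalman recursions. At each time $t\le T$, each of $M\ge2$ recursions announces a variance $s_t^{(m)}$ and a prediction $f_t^{(m)}$ of a response $y_t$. The procedure outputs $\hat y_t$ and then observes $y_t$. For $\pi$ in the simplex, write $f_t^\pi=\sum_m\pi^{(m)}f_t^{(m)}$. The predictive risk and the aggregation regret are
$$
L_t(\hat y)=\mathbb E\big[(y_t-\hat y)^2\mid\mathcal F_{t-1}\big],\qquad
R_T=\sum_{t=1}^TL_t(\hat y_t)-\min_\pi\sum_{t=1}^TL_t(f_t^\pi).
$$

The KAO algorithms of Adjakossa et al. (2020) rest on the fact that a well-specified recursion knows its own risk. They reach the order $\log M$ against the best expert and $\sqrt{T\log M}$ against the best convex combination. For a large dictionary of arbitrary predictors, the second rate is optimal among all procedures (Tsybakov, 2003; see also Lecué, 2013). Peng (2026) shows that it remains optimal for affine estimators. This suggests that the structure of the experts can only improve constants.

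We show that it improves the rate. Let the system go through at most $K$ stationary regimes, and let the announced variances have errors at most $\Delta$. When $\log M\le T\le M^{2-\kappa}$ for a fixed $\kappa>0$, the minimax expected regret is of order
$$
\sqrt{T\log M}
$$
for procedures that use convex weights, and of order
$$
\min\big\{K\log M+\Delta T,\ \ T^{1/3}(\log M)^{2/3}\big\}
$$
for unrestricted procedures. Well-specification alone thus lowers the exponent from $1/2$ to $1/3$. With exact variances and a single regime, the regret is $O(\log M)$ at every horizon. Both conditions are needed: if either is dropped, the exponent $1/3$ cannot be improved.

Ranjan and Gneiting (2010) showed that an average of calibrated forecasts is underconfident. Satopää and Ungar (2015) extended this to real responses and proposed the linear inflation that we use, without a rate. Their Gaussian model has the covariance structure of our assumption (C). Online aggregation of Bayesian or calibrated experts was studied by Babichenko and Garber (2018) and by Neyman and Roughgarden (2023). Both obtain a regret $\tilde O(\sqrt T)$ for the logarithmic loss, and the latter suggest that calibration might yield faster rates in other problems. To our knowledge, the exponent $1/3$ and the trade-off above are new.

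## 2. Preliminaries

### 2.1. Well-specified recursions

The assumption (H) of Adjakossa et al. (2020) must be relaxed before lower bounds make sense. Their design is predictable, and the lemma in their model selection proof states that $f_t^{(m)}=\mathbb E_{t-1}[\mathbb E[y_t\mid m]]$. Here $\mathbb E_{t-1}$ is the expectation given $\mathcal F_{t-1}$, and the inner conditioning contains $\mathcal F_{t-1}$. By the tower property all the experts then predict $\mathbb E_{t-1}[y_t]$, and every choice of weights has zero regret.

We keep the common past, but allow each recursion a private measurement at time $t$. The response and the predictions are $\mathcal F_t$-measurable. The announced variances are $\mathcal F_{t-1}$-measurable, and so is a known baseline $c_t$, for instance $0$ or $y_{t-1}$.

**(C)** Given $\mathcal F_{t-1}$, the vector $(y_t,f_t^{(1)},\dots,f_t^{(M)})$ is Gaussian, $L_t(c_t)\le1$, and
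$$
\mathbb E\big[y_t\mid\mathcal F_{t-1},f_t^{(m)}\big]=f_t^{(m)},\qquad 1\le m\le M.
$$

The bound on $L_t(c_t)$ fixes the scale. The responses are unbounded, and the dependence between the recursions is unrestricted. Section 5.2 treats recursions that do not share their past.

### 2.2. Minimax regrets

For $1\le K\le T$ and $0\le\Delta\le1$, let $\mathcal P(K,\Delta)$ be the class of models satisfying (C) and the following two conditions.

- The announcements satisfy $|s_t^{(m)}-L_t(f_t^{(m)})|\le\Delta$.
- The set $\{1,\dots,T\}$ splits into at most $K$ deterministic intervals. On each of them, the conditional law of $(y_t-c_t,\,f_t^{(1)}-c_t,\dots,f_t^{(M)}-c_t)$ is fixed and non-random.

When $\Delta=1$ the announcements need not carry any information.

A *procedure* computes $\hat y_t$ from the past responses and from the baselines, announcements and predictions up to time $t$. It knows $T$, $K$ and $\Delta$, but not the intervals. It is *convex* if $\hat y_t=f_t^{\rho_t}$, where $\rho_t$ is chosen in the simplex before the predictions of time $t$ are seen. All the KAO algorithms are convex, and so is BOA (Wintenberger, 2017). We set
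$$
\mathcal R(K,\Delta)=\inf_{\text{procedures}}\ \sup_{\mathcal P(K,\Delta)}\mathbb E R_T,
$$
and define $\mathcal R^{\rm conv}(K,\Delta)$ by restricting the infimum to convex procedures.

### 2.3. Examples

1. *The static iid setting.* Let $(y_t,X_t^{(1)},\dots,X_t^{(M)})$ be iid centered Gaussian with $\operatorname{Var}(y_t)\le1$. Every model $y_t=X_t^{(m)\top}\theta^{(m)}+\varepsilon_t^{(m)}$ is then correct, with its own noise variance. The predictions $X_t^{(m)\top}\theta^{(m)}$ satisfy (C) with $c_t=0$.

2. *The dynamic setting.* Let $y_t=y_{t-1}+z_t$, with $z_t$ iid $\mathcal N(0,1)$. Recursion $m$ observes $x_t^{(m)}=y_t+\varepsilon_t^{(m)}$. The vectors $\varepsilon_t\sim\mathcal N(0,\Gamma_t)$ are independent over time and independent of $(z_t)$. The Kalman update is
$$
f_t^{(m)}=y_{t-1}+\beta_t^{(m)}\big(x_t^{(m)}-y_{t-1}\big),\qquad
\beta_t^{(m)}=\frac1{1+\Gamma_t^{mm}},\qquad s_t^{(m)}=1-\beta_t^{(m)}.
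$$
Condition (C) holds with $c_t=y_{t-1}$, and no recursion needs the off-diagonal entries of $\Gamma_t$.

All our lower bounds can be realized in the second example. Indeed, let $(z,\varphi^{(1)},\dots,\varphi^{(M)})$ be centered Gaussian with $\mathbb Ez^2=1$ and $\mathbb E[z\varphi^{(m)}]=\mathbb E[(\varphi^{(m)})^2]=\beta^{(m)}>0$. The noises $\varepsilon^{(m)}=\varphi^{(m)}/\beta^{(m)}-z$ are jointly independent of $z$ and have variances $1/\beta^{(m)}-1$. The update then returns $y_{t-1}+\varphi^{(m)}$.

From now on we subtract $c_t$ from the response and from all predictions, so that $c_t=0$.

## 3. Inflated aggregation algorithms

### 3.1. Convex properties

At a fixed time $t$, write $\langle u,w\rangle=\mathbb E_{t-1}[uw]$ and omit the time index. Condition (C) gives
$$
\|y\|\le1,\qquad\langle y-f^{(m)},f^{(m)}\rangle=0. \tag{1}
$$
Define the diversity of the weights $\pi$ by
$$
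V(\pi)=\sum_m\pi^{(m)}\|f^{(m)}-f^\pi\|^2=\frac12\sum_{m,m'}\pi^{(m)}\pi^{(m')}\|f^{(m)}-f^{(m')}\|^2 .
$$
Expanding the square gives the decomposition of Krogh and Vedelsby (1995),
$$
L(f^\pi)=\sum_m\pi^{(m)}L(f^{(m)})-V(\pi). \tag{2}
$$

**Lemma 3.1.** *Assume (1), and let $\pi,\rho$ be in the simplex. Then $\|f^\pi\|$, $\|y-f^\pi\|$ and $\|f^\pi-f^\rho\|$ are at most $1$, and $V(\pi)\le1/4$. Moreover, for $a\ge0$,*
$$
|V(\pi)-V(\rho)|\le\|f^\pi-f^\rho\|, \tag{3}
$$
$$
\sum_m\pi^{(m)}\|f^{(m)}-f^\rho\|^2\le V(\rho)+\|f^\pi-f^\rho\|, \tag{4}
$$
$$
L\big((1+a)f^\pi\big)\le L(f^\pi)-2aV(\pi)+a^2. \tag{5}
$$

By (5), inflation earns a gain of first order in $a$, proportional to the diversity, at a cost of second order. The statistical cost of learning the weights will also be proportional to the diversity.

*Proof.* By (1), each $f^{(m)}$ lies on the sphere with center $y/2$ and radius $\|y\|/2\le1/2$. The corresponding ball contains $0$, $y$ and every $f^\pi$, which gives the three norm bounds. Next,
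$$
V(\pi)=\sum_m\pi^{(m)}\|f^{(m)}\|^2-\|f^\pi\|^2=\langle y-f^\pi,f^\pi\rangle=\tfrac14\|y\|^2-\|f^\pi-y/2\|^2 .
$$
The last form gives $V\le1/4$ and (3). The preceding one gives $L((1+a)f^\pi)=L(f^\pi)-2aV(\pi)+a^2\|f^\pi\|^2$, hence (5). Finally, (1) implies
$$
\|f^{(m)}-f^\rho\|^2=V(\rho)+\langle y-2f^\rho,\,f^{(m)}-f^\rho\rangle .
$$
Averaging under $\pi$ and using $\|y-2f^\rho\|\le1$ gives (4). ∎

**Lemma 3.2.** *If $u,w$ are Gaussian given $\mathcal F_{t-1}$ and $z=|\eta|\,\|u\|\,\|w\|\le1/4$, then*
$$
\mathbb E_{t-1}e^{\eta uw}\le1+\eta\langle u,w\rangle+3z^2 .
$$

*Proof.* A Gaussian variable, centered or not, satisfies $\mathbb E_{t-1}u^{2q}\le(2q-1)!!\,\|u\|^{2q}$. By Cauchy–Schwarz, the terms of order $q\ge2$ in the exponential series contribute at most
$$
\sum_{q\ge2}\frac{(2q-1)!!}{q!}z^q=(1-2z)^{-1/2}-1-z\le3z^2 . \qquad ∎
$$

### 3.2. Inflated KAO

> **Algorithm 1: inflated KAO**
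>
> **Parameters:** a learning rate $\eta$ and an inflation $a$.
>
> **Initialization:** $\rho_1^{(m)}=1/M$.
>
> **Recursion:** set $g_t=f_t^{\rho_t}$, predict $\hat y_t=(1+a)g_t$, and update $\rho_{t+1}^{(m)}\propto\rho_t^{(m)}\exp(-\eta\ell_t^{(m)})$. Use one of the pseudo-losses
>
> (a) $\ell_t^{(m)}=s_t^{(m)}-(f_t^{(m)}-g_t)^2$, which requires exact variances;
>
> (b) $\ell_t^{(m)}=2(g_t-y_t)f_t^{(m)}$, which ignores the variances.

When $a=0$, version (a) is KAO for aggregation and version (b) is the exponentiated gradient forecaster (Cesa-Bianchi and Lugosi, 2006).

**Theorem 3.3.** *Assume (C) and $\log M\le T$. With $\eta=\frac18(\log M/T)^{1/3}$ and $a=19\eta$, both versions satisfy*
$$
\mathbb ER_T\le23\,T^{1/3}(\log M)^{2/3}.
$$
*With $\eta=\frac18(\log M/T)^{1/2}$ and $a=0$, they satisfy $\mathbb ER_T\le18\sqrt{T\log M}$.*

No stationarity is required, and the covariances may depend on the past. The proof cancels the second-order term of exponential weights against a negative diversity term. Van der Hoeven et al. (2022) use such a cancellation against a single expert, where (2) supplies the negative term. Against a convex combination it has to come from (5).

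*Proof.* Put $u^{(m)}=f^{(m)}-g$, $d^{(m)}=\|u^{(m)}\|\le1$ and $G^{(m)}=2\langle y-g,u^{(m)}\rangle$. Then $|G^{(m)}|\le2d^{(m)}$ and $\sum_m\rho^{(m)}G^{(m)}=0$. We also have $L(f^{(m)})=L(g)-G^{(m)}+(d^{(m)})^2$. Hence, up to a term that does not depend on $m$,
$$
-\ell^{(m)}=G^{(m)}+\zeta^{(m)},\qquad\zeta^{(m)}=u^{(m)}w^{(m)}-\langle u^{(m)},w^{(m)}\rangle,
$$
where $w^{(m)}=u^{(m)}$ in version (a) and $w^{(m)}=2(y-g)$ in version (b). Since $\|w^{(m)}\|\le2$ and $\eta\le1/8$, Lemma 3.2 gives
$$
\mathbb E_{t-1}e^{\pm\eta\zeta^{(m)}}\le e^{12\eta^2(d^{(m)})^2}. \tag{6}
$$
The number $\eta G^{(m)}+12\eta^2(d^{(m)})^2$ has absolute value at most $3.5\,\eta d^{(m)}\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$, and writing $V_t=V_t(\rho_t)$, we obtain
$$
\sum_m\rho_t^{(m)}\mathbb E_{t-1}e^{\eta(G_t^{(m)}+\zeta_t^{(m)})}\le1+(12+3.5^2)\eta^2V_t\le e^{25\eta^2V_t}. \tag{7}
$$
By (7) and (6), the processes
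$$
S_t=\frac1M\sum_m\exp\sum_{r\le t}\Big(\eta G_r^{(m)}+\eta\zeta_r^{(m)}-25\eta^2V_r\Big),\qquad
S_t'=\frac1M\sum_m\exp\sum_{r\le t}\Big(-\eta\zeta_r^{(m)}-12\eta^2(d_r^{(m)})^2\Big)
$$
are supermartingales started at $1$. Keeping the $m$th term of each and multiplying gives, for every $m$,
$$
\sum_tG_t^{(m)}\le\eta\sum_t\Big(25V_t+12(d_t^{(m)})^2\Big)+\frac{\log(M^2S_TS_T')}\eta .
$$
Average this inequality under any $\pi$, and let $D_t=\|f_t^\pi-g_t\|$. We use (4), the identity $L_t(g_t)-L_t(f_t^\pi)=\sum_m\pi^{(m)}G_t^{(m)}-D_t^2$, and the bound $12\eta D_t-D_t^2\le36\eta^2$. Adding (5) at $\rho_t$ yields
$$
R_T\le(37\eta-2a)\sum_tV_t+(36\eta^2+a^2)T+\frac{\log(M^2S_TS_T')}\eta .
$$
By Jensen's inequality, $\mathbb E\log(S_TS_T')\le0$. For $a=19\eta$ we get $\mathbb ER_T\le397\eta^2T+2\log M/\eta$, which gives the first bound. For $a=0$, the inequality $V_t\le1/4$ gives the second. ∎

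### 3.3. Bounded regret in a stationary system

In a single regime, the first term of (2) is announced and only the diversity has to be learned. It can be learned with a small *relative* error. Let $\widehat V_0=0$ and
$$
\widehat V_j(\pi)=\frac1j\sum_{r\le j}\sum_m\pi^{(m)}\big(f_r^{(m)}-f_r^\pi\big)^2 .
$$
This function is concave, so each step of the next algorithm is a convex quadratic program.

> **Algorithm 2: aggregation over one regime of length $n$**
>
> **Parameters:** $a=40\sqrt{\log M/n}$ if this is at most $1$, and $a=0$ otherwise. Set $b_0=0$. For $1\le j<n$, set $x_j=\log(M^2n/j)$ and $b_j=(1+2\sqrt{x_j/j}+2x_j/j)^{-1}$.
>
> **Recursion:** at time $t=j+1$, let $\rho_t$ minimize $\sum_m\pi^{(m)}s_t^{(m)}-b_j\widehat V_j(\pi)$ over the simplex, and predict $\hat y_t=(1+a)f_t^{\rho_t}$.

**Theorem 3.4.** *On $\mathcal P(1,\Delta)$, for every horizon $n$, Algorithm 2 satisfies*
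$$
\mathbb ER_n\le3300\log M+8\Delta n .
$$

*Proof.* If $a=0$, then $R_n\le n\le1600\log M$. Assume now that $a>0$.

The functions $\pi\mapsto L(f^\pi)$ and $V$ are deterministic and constant in time. Let $\pi^*$ minimize the first, and put $V^*=V(\pi^*)$ and $A_t=L(f^{\rho_t})-L(f^{\pi^*})$. Since $f^{\pi^*}$ is the projection of $y$ on a convex set, $A_t\ge\|f^{\rho_t}-f^{\pi^*}\|^2$. Thus (3) gives
$$
|V(\rho_t)-V^*|\le\sqrt{A_t}. \tag{8}
$$

All the predictions have conditional mean $\mathbb E_{t-1}y_t$. For each pair of experts, the differences $f_t^{(m)}-f_t^{(m')}$ are therefore iid centered Gaussian. If their variance is nonzero, their empirical second moment over $j$ rounds, divided by that variance, has the law of $\chi_j^2/j$. Let $Q_j$ be the largest of these ratios, or $0$ if there is none. Put $\omega_j=(b_jQ_j-1)_+$ and $\omega_0=0$. Then $b_j\widehat V_j\le(1+\omega_j)V$ on the whole simplex.

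Laurent and Massart (2000, Lemma 1) prove that $\mathbb P(\chi_j^2\ge j+2\sqrt{jx}+2x)\le e^{-x}$ for $x>0$. We apply this at $x_j+x$, with a union bound over the pairs. Since $\omega_j\le(Q_j-1/b_j)_+$, we get
$$
\mathbb P\big(\omega_j>2\sqrt{x/j}+2x/j\big)\le\frac jn\,e^{-x},\qquad x\ge0.
$$
Integrating gives $\mathbb E\omega_j^2\le\frac jn\big(\frac8j+\frac{16}{j^2}\big)\le24/n$.

Let $t=j+1$. By (2) and the definition of $\rho_t$,
$$
A_t\le2\Delta+\omega_jV(\rho_t)+V^*-b_j\widehat V_j(\pi^*).
$$
We use (8), the bound $\omega_j\sqrt{A_t}\le(\omega_j^2+A_t)/2$, and the identity $\mathbb E[b_j\widehat V_j(\pi^*)]=b_jV^*$. This gives
$$
\mathbb EA_t\le4\Delta+2(1-b_j+\mathbb E\omega_j)V^*+24/n .
$$
By (5) and (8),
$$
L(\hat y_t)-L(f^{\pi^*})\le A_t-2aV^*+2a\sqrt{A_t}+a^2\le2A_t-2aV^*+2a^2 .
$$
With $\Sigma=\sum_{j=0}^{n-1}(1-b_j+\mathbb E\omega_j)$, it follows that
$$
\mathbb ER_n\le8\Delta n+(4\Sigma-2an)V^*+48+2a^2n .
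$$
For $j\ge1$ we have $1-b_j\le2\sqrt{x_j/j}$. Comparing sums with integrals, and using $\int_0^1\sqrt{\log(1/v)/v}\,dv\le2.6$, we find
$$
\Sigma\le1+4\sqrt{2n\log M}+5.2\sqrt n+5\sqrt n\le20\sqrt{n\log M}=an/2 .
$$
The coefficient of $V^*$ is therefore nonpositive. Finally, $48+2a^2n\le3300\log M$. ∎

### 3.4. Unknown changes of regime

**Corollary 3.5.** *On $\mathcal P(K,\Delta)$, some procedure satisfies*
$$
\mathbb ER_T\le3300K\log M+108(K-1)\log T+8\Delta T .
$$

*Proof.* We use a standard exponential moment argument, as in Juditsky et al. (2008). Let $I$ be the set of partitions of $\{1,\dots,T\}$ into at most $K$ intervals, so that $|I|\le T^{K-1}$. Let $h_t^{(i)}$ be the output of Algorithm 2 restarted on each interval of $i\in I$. It is linear in the current predictions, with predictable coefficients, and $\|h_t^{(i)}\|\le2$. With $\eta=1/108$, predict
$$
\hat y_t=\sum_ip_t^{(i)}h_t^{(i)},\qquad p_t^{(i)}\propto\exp\Big(-\eta\sum_{r<t}(y_r-h_r^{(i)})^2\Big).
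$$
Put $u_i=h^{(i)}-\hat y$ and $w_i=2y-\hat y-h^{(i)}$, so that $\|u_i\|\le4$ and $\|w_i\|\le6$. We have $u_iw_i=(y-\hat y)^2-(y-h^{(i)})^2$ and $\sum_ip^{(i)}u_iw_i=-\sum_ip^{(i)}u_i^2$. Lemma 3.2 gives
$$
\sum_ip^{(i)}\mathbb E_{t-1}e^{\eta u_iw_i}\le1-(\eta-108\eta^2)\sum_ip^{(i)}\|u_i\|^2=1 .
$$
Hence $|I|^{-1}\sum_i\exp(\eta\sum_{r\le t}u_{i,r}w_{i,r})$ is a supermartingale. By Jensen's inequality, $\mathbb E\sum_t[L_t(\hat y_t)-L_t(h_t^{(i)})]\le108\log|I|$ for every $i$. Take the true partition and apply Theorem 3.4 on each of its intervals. ∎

## 4. Lower bounds

The classical lower bounds place the regression function in the convex hull of the experts. Here (5) forbids this, because every convex combination with positive diversity is improved by inflation. We need models where this free improvement is smaller than the cost of finding good weights.

### 4.1. Models with hidden informed experts

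Let $U_t,\xi_t,Z_t^{(m)}$ be independent $\mathcal N(0,1)$ variables, and let $y_t=U_t+\xi_t$. This response has variance $2$. Dividing the response and the predictions by $\sqrt2$ restores the scale of (C), and halves all risks and variances.

Take $k$ disjoint blocks of $N$ experts, with $kN<M$. Each block contains one hidden *informed* expert, and all other experts are uninformed. Each expert is *active* on a known, possibly empty, time interval of length at most $n$. This interval is the same for all members of a block. An inactive expert predicts $U_t$. An active expert predicts
$$
f_t^{(m)}=\frac{U_t+\epsilon W_t^{(m)}}{1+\epsilon^2},\qquad
W_t^{(m)}=\begin{cases}Z_t^{(m)}&\text{if uninformed,}\\ \delta(\xi_t+\tau U_t)+\gamma Z_t^{(m)}&\text{if informed.}\end{cases}
$$
The parameters satisfy $\epsilon\le1$, $0<\delta\le\min(\epsilon,1/4)$ and $\gamma^2=1+2\delta(\epsilon-\delta)$. We take either $\tau=1$, or $\tau=-1$ together with $\epsilon=1$.

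For an active informed expert,
$$
\langle y,f\rangle=\frac{1+(1+\tau)\epsilon\delta}{1+\epsilon^2},\qquad
\|f\|^2=\frac{1+2\tau\epsilon\delta+\epsilon^2(1+2\epsilon\delta)}{(1+\epsilon^2)^2}.
$$
These two numbers agree in both cases. For an active uninformed expert both equal $1/(1+\epsilon^2)$, and for an inactive expert both equal $1$. Hence (C) holds after rescaling, and the risk of an expert is $2-\langle y,f\rangle$.

Inactive experts announce $1$, and all active experts announce $2-1/(1+\epsilon^2)$. The announcements do not depend on who is informed. Their error is at most $(1+\tau)\epsilon\delta$, so they are exact when $\tau=-1$.

Choose the informed experts uniformly and independently in their blocks, and let $\mathbb E$ include this choice. We reveal to the procedure the variables $U_t$ and $W_t^{(m)}$ (for active $m$) before it predicts, and $\xi_t$ afterwards. These variables determine everything it would otherwise observe. Let $q_t^{(m)}$ be the posterior probability that $m$ is informed, given the rounds before $t$.

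**Lemma 4.1.** *If $16n\delta^2\le\log N$, then every procedure satisfies*
$$
\mathbb E\sum_{t=1}^TL_t(\hat y_t)\ge T-\frac{16kn\delta^2}{\sqrt N}. \tag{9}
$$
*Moreover, for every $t$,*
$$
\mathbb E\sum_m(q_t^{(m)})^2\le kN^{-1/4}. \tag{10}
$$

By (9), no procedure does much better than predicting $U_t$. The proof uses the second moment method for mixtures (see Ingster and Suslina, 2003).

*Proof.* Let $\mathbb P_0$ be the law of the revealed variables when nobody is informed. Put $\nu=\gamma^2-1\in[0,2\delta(1-\delta)]$. Informing one expert for one round has likelihood ratio $\lambda$ equal to that of $\mathcal N(\mu,1+\nu)$ against $\mathcal N(0,1)$, where $\mu=\delta(\xi+\tau U)\sim\mathcal N(0,2\delta^2)$. Two Gaussian integrals give
$$
\mathbb E_0\lambda^2=\mathbb E_0\frac{e^{\mu^2/(1-\nu)}}{\sqrt{1-\nu^2}}=\big(1-\nu^2-4\delta^2(1+\nu)\big)^{-1/2}\le(1-8\delta^2)^{-1/2}\le e^{8\delta^2}.
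$$
Let $\Lambda_m$ be the product of these ratios over the active rounds of expert $m$. Then $\mathbb E_0\Lambda_m^2\le e^{8n\delta^2}\le\sqrt N$. Under $\mathbb P_0$, given $(U_t,\xi_t)_t$, the $\Lambda_m$ are independent with mean $1$.

The likelihood ratio of the mixture is $\Lambda=\prod_B\Lambda_B$, where $B$ runs over the blocks and $\Lambda_B=N^{-1}\sum_{m\in B}\Lambda_m$. For any $m\in B$,
$$
\mathbb E\log\Lambda_B=\mathbb E_0[\Lambda_B\log\Lambda_B]\le\mathbb E_0\Lambda_B^2-1=\frac{\mathbb E_0\Lambda_m^2-1}N\le\frac{8n\delta^2}{\sqrt N},
$$
where the last step uses $e^x-1\le xe^x$.

We may assume that the procedure has finite risk. Let $e_t=\hat y_t-U_t$ and $Y=\sum_t(e_t\xi_t-e_t^2/2)$. Under $\mathbb P_0$, the variable $\xi_t$ is independent of everything revealed before it, so $\mathbb E_0\exp(Y)=1$. Jensen's inequality gives $\mathbb E[Y-\log\Lambda]\le\log\mathbb E_0\exp(Y)=0$. Since $\sum_t(y_t-\hat y_t)^2=\sum_t\xi_t^2-2Y$, we obtain (9).

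For (10), compute the likelihood ratios on the rounds before $t$. Then $q_t^{(m)}=\Lambda_m/(N\Lambda_B)$ for $m\in B$, and $q_t^{(m)}=0$ outside the blocks. By Cauchy–Schwarz and $\sum_{m\in B}(q_t^{(m)})^2\le1$,
$$
\mathbb E\sum_{m\in B}(q_t^{(m)})^2=\frac1N\,\mathbb E_0\sum_{m\in B}\Lambda_mq_t^{(m)}\le\frac1N\Big(\sum_{m\in B}\mathbb E_0\Lambda_m^2\Big)^{1/2}\le N^{-1/4}. \qquad ∎
$$

### 4.2. The minimax rates

**Theorem 4.2.** *Fix $0<\kappa<1$. Assume $M\ge2^{64/\kappa}$ and $\log M\le T\le M^{2-\kappa}$. Then, for all $1\le K\le T$ and $0\le\Delta\le1$,*
$$
\mathcal R^{\rm conv}(K,\Delta)\asymp\sqrt{T\log M},\qquad
\mathcal R(K,\Delta)\asymp\min\big\{K\log M+\Delta T,\ T^{1/3}(\log M)^{2/3}\big\},
$$
*with constants depending only on $\kappa$.*

*Proof.* The upper bounds follow from Theorem 3.3, version (b), and Corollary 3.5, since $\log T\le2\log M$.

For the lower bounds, take $N=\lfloor M^{\kappa/4}\rfloor\ge2^{16}$ and $H=\log N$. Then $\frac\kappa8\log M\le H\le T$. Each construction below has $k\le17\sqrt T$, so $kN<M$. We bound the regret on average over the hidden experts, which bounds the worst case from below.

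*Step 1: convex weights, one regime, exact variances.* Let all $M$ experts be active at all times, and take
$$
\tau=-1,\qquad\epsilon=1,\qquad\delta=\tfrac18\sqrt{H/T},\qquad k=\lceil2/\delta\rceil .
$$
Then $\delta\le1/8$ and $2\le k\delta\le3$, and Lemma 4.1 applies with $n=T$. Weights $\rho$ with total mass $p$ on the informed experts have risk
$$
L(f^\rho)=\frac54-\frac{p\delta}2+\frac{p^2\delta^2}2+\frac14\sum_m\gamma_m^2(\rho^{(m)})^2 .
$$
Here $\gamma_m^2=\gamma^2\in[1,5/4]$ for informed experts, and $\gamma_m^2=1$ for the others. Uniform weights on the informed experts therefore have risk at most
$$
\frac54-\frac\delta2+\frac\delta{16}+\frac{5\delta}{32}\le\frac54-\frac\delta4 .
$$
For a convex procedure, the posterior mean of the risk at time $t$ is at least
$$
\frac54+\sum_m\Big(\frac{(\rho_t^{(m)})^2}4-\frac{\delta\rho_t^{(m)}q_t^{(m)}}2\Big)\ge\frac54-\frac{\delta^2}4\sum_m(q_t^{(m)})^2 .
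$$
By (10), the expectation of this quantity is at least $\frac54-\frac{k\delta^2}{64}\ge\frac54-\frac\delta8$. Hence
$$
\mathbb ER_T\ge T\delta/8=\sqrt{TH}/64 .
$$
After rescaling, these models belong to $\mathcal P(1,0)\subset\mathcal P(K,\Delta)$. This proves the first statement.

*Step 2: any procedure, $K$ regimes, exact variances.* Take
$$
\tau=-1,\qquad\epsilon=1,\qquad k=\min\{K,\lfloor(T/H)^{1/3}\rfloor\},\qquad\delta^2=\frac{kH}{32T}.
$$
Split time into $k$ intervals of length at most $n=\lceil T/k\rceil\le2T/k$. Block $j$ is active on interval $j$ only, and the experts outside the blocks are never active. We have $16n\delta^2\le H$ and $k\delta\le1/4$.

Put weight $\delta$ on each informed expert, and the remaining weight on an expert that is never active. At every time this combination predicts $U+\frac\delta2(W-U)$, where $W$ belongs to the informed expert currently active. Since $\langle\xi,W-U\rangle=\delta$ and $\|W-U\|^2=2+4\delta\le3$, its risk is at most $1-\delta^2/4$.

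By (9), every procedure has expected cumulative risk at least $T-T\delta^2/8$. Therefore
$$
\mathbb ER_T\ge\frac{T\delta^2}8=\frac{kH}{256}\ge\frac1{512}\min\{KH,\ T^{1/3}H^{2/3}\}. \tag{11}
$$

*Step 3: any procedure, one regime, inexact variances.* If $\Delta T<1$, then (11) already gives the second statement. Otherwise take
$$
\tau=1,\qquad k=\big\lceil4\max\{(T/H)^{1/3},\Delta^{-1/2}\}\big\rceil,\qquad\epsilon=k^{-1/2},\qquad\delta=2k^{-3/2}.
$$
All the blocks are always active, and the other experts never are. Since $k\ge4$, we have $\delta\le\min(\epsilon,1/4)$. Moreover $16T\delta^2=64T/k^3\le H$, and the announcements have error at most $2\epsilon\delta=4/k^2\le\Delta$.

Spread the mass $(1+\epsilon^2)/2$ uniformly over the informed experts, and put the rest on an inactive expert. This combination predicts $U+\frac\epsilon2(\overline W-\epsilon U)$, where $\overline W$ is the mean of the $k$ informed variables. Its risk is
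$$
1-\epsilon\delta+\frac{\epsilon^2}4\Big(\delta^2+(\epsilon-\delta)^2+\frac{\gamma^2}k\Big)\le1-\frac2{k^2}+\frac5{8k^2}\le1-\frac1{k^2},
$$
because $\delta^2+(\epsilon-\delta)^2\le\epsilon^2$ and $\gamma^2\le3/2$.

By (9), every procedure has expected cumulative risk at least $T-T/(4k^2)$. Therefore
$$
\mathbb ER_T\ge\frac{3T}{4k^2}\ge\frac3{100}\min\{\Delta T,\ T^{1/3}H^{2/3}\}. \tag{12}
$$
After rescaling, the models of Steps 2 and 3 belong to $\mathcal P(K,\Delta)$. The larger of (11) and (12) gives the second statement. ∎

**Remark 4.3.** When $K=1$, Step 2 uses a single block. We may then take $N=M-1$, with no upper bound on $T$. Together with Theorem 3.4, this gives $\mathcal R(1,0)\asymp\log M$ for all $M>2^{16}$ and all $T\ge\log M$.

## 5. Discussion

### 5.1. Comparison with KAO and BOA

Adjakossa et al. (2020) credit the announced variances with a factor $2$ over BOA. In the range of Theorem 4.2, no convex procedure can gain more than a constant factor from them. The larger gains require leaving the simplex, as the following minimax orders show.

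| | Exact variances, one regime | Exact variances, arbitrary regimes | No variances |
|---|---|---|---|
| Convex procedures | $\sqrt{T\log M}$ | $\sqrt{T\log M}$ | $\sqrt{T\log M}$ |
| All procedures | $\log M$ | $T^{1/3}(\log M)^{2/3}$ | $T^{1/3}(\log M)^{2/3}$ |

They also propose estimating the variances from the residuals, and give no guarantee for this. A procedure that relies only on variances estimated from the observed sequence is covered by the last column. It cannot beat the exponent $1/3$, even in a stationary system. Announced variances improve the order of the regret exactly when $\Delta\ll(\log M/T)^{2/3}$ and $K\ll(T/\log M)^{1/3}$.

### 5.2. Recursions with private memory

A recursion may keep its own history of measurements and never see those of the others. Then (C) can fail. If the recursion is well specified and knows the baseline, its error is still orthogonal to its prediction under the unconditional law. This is enough for the exponent $1/3$.

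**Proposition 5.1.** *Let $T\ge2$. Assume only that each $y_t$ is Gaussian with $\mathbb Ey_t^2\le1$, and that the predictions are square integrable with $\mathbb E[(y_t-f_t^{(m)})f_t^{(m)}]=0$. Then some procedure satisfies, for a universal constant $C$,*
$$
\max_\pi\ \mathbb E\sum_{t=1}^T\big[(y_t-\hat y_t)^2-(y_t-f_t^\pi)^2\big]\le C\,T^{1/3}(\log M\,\log T)^{2/3}.
$$

The lower bounds of Section 4 apply to this larger class, so the exponent is again sharp. The proof also explains it: inflation reduces the error in Maurey's sampling argument from $1/k$ to $1/k^2$.

*Proof.* Lemma 3.1 holds for the unconditional inner product. Let $k\ge2$ and $a=1/(k-1)$. Draw $m_1,\dots,m_k$ independently from $\pi$, and put $h_t=a\sum_if_t^{(m_i)}$. By (5), the average of $\|y_t-h_t\|^2$ over the draws is
$$
\|y_t-(1+a)f_t^\pi\|^2+ka^2V_t(\pi)\le\|y_t-f_t^\pi\|^2+a^2,
$$
since $ka^2\le2a$. Thus one of the $M^k$ possible sequences $h$ has cumulative risk at most that of $f^\pi$ plus $T/(k-1)^2$.

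For responses in $[-B,B]$ and any $J$ predictors, the aggregating algorithm predicts in $[-B,B]$ and has square-loss regret at most $2B^2\log J$ on every sequence (Vovk, 2001). Run it on the $M^k$ sequences, with the responses clipped at $B=1+2\sqrt{\log T}$. The clipped response $\tilde y_t$ satisfies $\mathbb E(y_t-\tilde y_t)^2\le e^{-(B-1)^2/2}=T^{-2}$.

Clipping changes the regret of a round by $2(y_t-\tilde y_t)(h_t-\hat y_t)$. Since $\|h_t\|\le2$, this term has expectation at most $2(B+2)/T$. The total regret is therefore at most
$$
\frac T{(k-1)^2}+2B^2k\log M+2(B+2).
$$
If $B^2\log M\le T$, choose $k=1+\lceil(T/(B^2\log M))^{1/3}\rceil$. Otherwise predict $0$, which has regret at most $T\le T^{1/3}(B^2\log M)^{2/3}$. ∎

## 6. Conclusion

For well-specified Kalman recursions with private measurements, the rate $\sqrt{T\log M}$ comes from the restriction to convex weights. One extra multiplication and a larger learning rate bring KAO to the optimal general rate $T^{1/3}(\log M)^{2/3}$. Theorem 4.2 gives the further gain from announced variances as a function of their accuracy and of the number of regimes.

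Our procedures use the horizon and the scale of the baseline risk, and we have not optimized the constants. We have not determined the full trade-off when $M$ is below $\sqrt T$, nor whether the factor $\log T$ in Proposition 5.1 is needed.
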